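# Non-Gaussian Limit Laws for Semi-Functional Partial Linear Quantile Regression with Heavily Censored Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**
The three-step estimator of Ling et al. uses one set of Kaplan–Meier weights both in a global fit of the slope and in kernel fits of the functional operator. We study it when the probability that a large observation is uncensored tends to some $\gamma\in(0,1/2)$, so that the true weights have infinite variance. We assume independent censoring, bounded scalar covariates, small-ball and smoothness conditions, a limiting covariate distribution among long survivors, and a bandwidth that is not too small. Each estimator is centered at its smoothed population target. The operator estimator then has a stable limit of index $1/(1-\gamma)$, and so does the slope estimator when the censoring distribution is known. With Kaplan–Meier weights, the slope estimator has a different limit at the same rate $n^{-\gamma+o(1)}$. This limit is given by an explicit random recursion. Unless it vanishes, its log-tail is of order $-x^{1/\gamma}$, so it is thinner-tailed than any normal law and is not infinitely divisible. The same dichotomy holds for Kaplan–Meier integrals of bounded functions whose conditional law converges in the tail.

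**Keywords** Functional data analysis · Quantile regression · Kaplan–Meier integral · Heavy censoring · Stable law

**Mathematics Subject Classification** 62G20 · 62N02 · 60F05

## 1 Introduction

Regression on curves and images is a central topic of functional data analysis; see [10] for the kernel approach. The quantile regression of [14] has been combined with it in several ways. In particular, [8] adapted the three-step method of [13] to a model with a linear part and a nonparametric functional part.

For right-censored responses, a common device is to divide each uncensored term by an estimate of the censoring survival function, as in [2] and [6]. Ling et al. [15] applied this device to the model

$$T=Z^\top\beta+m(\chi)+\varepsilon. \tag{1.1}$$

Here $Z\in\mathbb R^p$, the curve $\chi$ lies in a space with semi-metric $d$, and the $\tau$-quantile of $\varepsilon$ given $X=(Z,\chi)$ is zero. One observes $X$, $Y=\min(T,C)$ and $\Delta=I(T\le C)$, where $C$ is independent of $(T,X)$. Their follow-up condition (A8) keeps the weights bounded. Estimating the weights then only changes a covariance matrix.

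Their procedure uses the same weights in a global sum and in kernel-localized sums. We ask whether the two kinds of sums still obey the same kind of limit law when the weights are unbounded. The relevant parameter is $\gamma=\lim_{t\to\infty}\Pr(\Delta=1\mid Y=t)$.

For $\gamma>1/2$, bounded Kaplan–Meier integrals are covered by the central limit theorems of [21, 22]; see also [1, 11]. For heavier censoring, [7] obtained rates for the product-limit estimator, and [17] modified a tail-index estimator to avoid the restriction. Stable limits for other inverse probability weights, known or parametrically fitted, appear in [16, 18]. We know of no published limit law for Kaplan–Meier weighted regression with $\gamma<1/2$.

Under the conditions of Sect. 3, we show that the local sums have the stable limit one would expect, while the global sum does not. Estimating the weights removes the polynomial tail of its limit altogether. The resulting law cannot arise from an i.i.d. representation, which is the tool used in [1, 15, 21, 22].

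Section 2 defines the estimators and the limit laws. Section 3 states the results, Sect. 4 gives examples, and Sect. 5 concludes. The proofs are in Sect. 6.

## 2 Methodology

Let $(Y_i,\Delta_i,X_i)$, $i\le n$, be i.i.d. Let $S$ and $G$ be the survival functions of $T$ and $C$, with Kaplan–Meier estimators $\hat S$ and $\hat G$. Put

$$w_i=\frac{\Delta_i}{n\hat G(Y_i-)},\qquad w_i^0=\frac{\Delta_i}{nG(Y_i)} .$$

The weights $w_i$ are those of [15], except that the left limit avoids division by zero at the largest observation. Let $P$ be the law of $(T,X)$, and let $\hat P$ and $\hat P^0$ put masses $w_i$ and $w_i^0$ at $(Y_i,X_i)$. We write $P[\varphi;E]=\int_E\varphi\,dP$.

Let $\mu$ be the law of $\chi$. For a kernel $K$ and bandwidth $h$, set

$$K_x=K(d(\chi,x)/h),\qquad \kappa_q(x)=\mathbb EK_x^q,\qquad k_x=K_x/\kappa_1(x).$$

With $\rho_\tau(s)=s\{\tau-I(s<0)\}$, the three steps of [15] are

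$$
\begin{aligned}
(\tilde a(x),\tilde b(x))&\in\arg\min_{a,b}\hat P\{k_x\,\rho_\tau(T-a-Z^\top b)\},\\
\hat\beta&\in\arg\min_b\hat P\,\rho_\tau(T-Z^\top b-\tilde a(\chi)),\\
\hat m(x)&\in\arg\min_a\hat P\{k_x\,\rho_\tau(T-Z^\top\hat\beta-a)\}.
\end{aligned}\tag{2.1}
$$

Any measurable minimizers may be used. Replacing $\hat P$ by $\hat P^0$ gives $\hat\beta^0$ and $\hat m^0$. Replacing it by $P$, and subtracting $\rho_\tau(T)$ from each loss, gives the nonrandom targets $(a_h,b_h)$, $\beta_h$ and $m_h$.

To define the limits, fix $\gamma\in(0,1/2)$ and put $\eta=1/(1-\gamma)\in(1,2)$. Let $\xi$ be a bounded random vector with mean $\bar\xi$. Take copies $\xi_k$ of $\xi$ and Bernoulli$(\gamma)$ variables $\delta_k$, all independent, and define

$$V_0=-\bar\xi,\qquad V_k=\Big(1-\frac{\delta_k}{k}\Big)V_{k-1}+\frac{\delta_k}{k}(\xi_k-\bar\xi),\qquad \mathcal L(\xi)=\lim_{k\to\infty}k^\gamma V_k. \tag{2.2}$$

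With $\mathfrak e(u)=e^{iu}-1-iu$, let $\mathcal S(\xi)$ be the centered $\eta$-stable vector given by

$$\log\mathbb Ee^{iv^\top\mathcal S(\xi)}=\gamma\int_0^\infty\mathbb E\,\mathfrak e(u^{\gamma-1}v^\top\xi)\,du. \tag{2.3}$$

## 3 Theoretical Results

### 3.1 Notations and Assumptions

Let $U=(1,Z^\top)^\top$, let $e_1$ be the first unit vector, and let $f(\cdot\mid X)$ be the conditional density of $\varepsilon$. Define

$$H(x)=\mathbb E\{f(0\mid X)UU^\top\mid\chi=x\},\qquad B(x)=\mathbb E\{f(0\mid X)Z\mid\chi=x\},\qquad \Sigma=\mathbb E\{f(0\mid X)ZZ^\top\},$$

$$A(X)=B(\chi)e_1^\top H(\chi)^{-1}U,\qquad \zeta(X)=\tau\Sigma^{-1}\{Z-A(X)\},\qquad \omega_h(\chi)=\int k_x\,\mu(dx).$$

Let $\nu_t$ be the law of $X$ given $T=t$. For $y>1$, choose $t_y$ with $\Pr(Y>t_y)=1/y$, set $t_1=-\infty$, and put $s_y=S(t_y)$. The letters $c,c'$ denote positive constants that may change from line to line.

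**(A1)** $Z$ is bounded, $\chi$ lies in a compact set $S_{\mathcal F}$, and $|m(x)-m(x')|\le c\,d(x,x')^\alpha$ for some $\alpha>0$.

**(A2)** $K$ is bounded, nonnegative and zero outside $[0,1)$. For some function $\phi>0$ and all $x\in S_{\mathcal F}$, we have $\Pr\{d(\chi,x)<h\}\le c\phi(h)$ and $\kappa_1(x)\ge c'\phi(h)$.

**(A3)** $f(\cdot\mid X)$ is bounded and Lipschitz, uniformly in $X$. The matrix $H$ is continuous and positive definite on $S_{\mathcal F}$.

**(A4)** $S$ and $G$ are continuous and positive on $\mathbb R$, and $\gamma(t):=\Pr(\Delta=1\mid Y=t)\to\gamma\in(0,1/2)$ as $t\to\infty$.

**(A5)** $\nu_t$ converges weakly to a law $\nu$ as $t\to\infty$. Also $\nu_t(|A|\,|\omega_h-1|)\to0$ as $t\to\infty$ and $h\to0$ jointly.

**(A6)** For large $t$, the law of $\chi$ given $T=t$ has a $\mu$-density $r_t$. At the point $x$ of interest, $r_t(x')\to r(x)\in(0,\infty)$ as $t\to\infty$ and $x'\to x$.

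*Comments on the assumptions.* (A1)–(A3) are of the kind used in [15], and no entropy condition is added. (A4) replaces their follow-up condition and gives $s_y=y^{-\gamma+o(1)}$. (A5) and (A6) describe the covariates of long survivors. The second half of (A5) holds if $A=0$. It also holds if $\kappa_1(\cdot)/\phi(h)$ converges uniformly to a continuous function, since then $\omega_h\to1$ uniformly.

### 3.2 Main Results

**Theorem 3.1** *Assume* (A1)–(A5), *$h\to0$ and $s_n/\phi(h)\to0$. Let $\xi$ have the law of $\zeta$ under $\nu$. Then $\beta_h=\beta+O(h^\alpha)$, and*

$$\frac{\hat\beta-\beta_h}{s_n}\xrightarrow{d}\mathcal L(\xi),\qquad \frac{\hat\beta^0-\beta_h}{s_n}\xrightarrow{d}\mathcal S(\xi).$$

**Theorem 3.2** *Assume* (A1)–(A4) *and* (A6). *Let $h\to0$, $\phi=\phi(h)\to0$, $n\phi\to\infty$ and $n\phi\,s_{n\phi}^2/\log n\to\infty$. Put $\sigma_n=s_{n\kappa_\eta(x)}\,\kappa_\eta(x)/\kappa_1(x)$. Then $\sigma_n\asymp s_{n\phi}$, $m_h(x)=m(x)+O(h^\alpha)$, and*

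$$\frac{\hat m(x)-m_h(x)}{\sigma_n}\xrightarrow{d}\frac{\tau\,r(x)^{1-\gamma}}{H_{11}(x)}\,\mathcal S(1).$$

*The same limit holds for $\hat m^0(x)$.*

**Theorem 3.3** *The limit in* (2.2) *exists almost surely and in $L^2$. With $z_\gamma=\gamma+i\sqrt{\gamma(1-\gamma)}$,*

$$\mathbb E\mathcal L(\xi)=-\frac{\bar\xi}{\Gamma(1-\gamma)},\qquad \mathbb E\mathcal L(\xi)^{\otimes2}=\frac{\bar\xi^{\otimes2}}{|\Gamma(1-z_\gamma)|^2}+\gamma\operatorname{Var}(\xi)\sum_{k\ge1}\frac{\Gamma(k)^2}{|\Gamma(k+1-z_\gamma)|^2}.$$

*If $v^\top\xi$ is not almost surely zero, then for all large $u$,*

$$\exp(-c\,u^{1/\gamma})\le\Pr\{|v^\top\mathcal L(\xi)|>u\}\le\exp(-c'u^{1/\gamma}), \tag{3.1}$$

*and $v^\top\mathcal L(\xi)$ is not infinitely divisible.*

**Theorem 3.4** *Assume only independent censoring and* (A4). *Let $\varphi_n(T,X)$ be uniformly bounded vector functions. Suppose that their conditional law given $T=t$ converges weakly to the law of $\xi$ as $n,t\to\infty$ jointly. Then*

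$$s_n^{-1}(\hat P-P)\varphi_n\xrightarrow{d}\mathcal L(\xi),\qquad s_n^{-1}(\hat P^0-P)\varphi_n\xrightarrow{d}\mathcal S(\xi).$$

*Comments on the main results.* Suppose that $\xi$ is not almost surely zero. With the true weights, the limit for the slope has infinite variance. With estimated weights its tails are thinner than normal, because $1/\gamma>2$. The limit for the operator is unaffected, since a shrinking ball misses the few largest observations, where $\hat G/G$ is not close to one.

Limits of row sums of i.i.d. variables are infinitely divisible [9, Ch. XVII]. Hence, in the setting of Theorem 3.1, there are no functions $g_n$ such that

$$\hat\beta-\beta_h=\sum_{i\le n}g_n(Y_i,\Delta_i,X_i)+o_p(s_n).$$

The bandwidth condition of Theorem 3.1 says that every ball has much more mass than the largest weight. The bias $\beta_h-\beta$ may exceed $s_n$ in general, but it is exactly zero in the examples below.

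## 4 Two Examples

Assume (A1) and (A2). Let $Z$, $\chi$ and $\varepsilon$ be independent, with $\mathbb EZ=0$ and $\Sigma_Z=\operatorname{Var}(Z)$ nonsingular. The population score of the second step then vanishes at $\beta$. Thus $\beta_h=\beta$, $A=0$ and $\zeta=\tau f(0)^{-1}\Sigma_Z^{-1}Z$.

**Case (I): log-logistic times.** Let $\varepsilon$ be logistic with scale 1, and let $C$ be logistic with scale $\sigma<1$. Then $\gamma=\sigma/(1+\sigma)<1/2$ for every location of $C$, so the overall censoring proportion can be arbitrarily small. The density of $\nu_t$ with respect to the law of $X$ converges uniformly to a multiple of $e^{Z^\top\beta+m(\chi)}$. Hence (A5) and (A6) hold. For bandwidths as in Theorem 3.1,

$$s_n^{-1}(\hat\beta-\beta)\xrightarrow{d}(1-\tau)^{-1}\Sigma_Z^{-1}\mathcal L(Z_\infty),$$

where $Z_\infty$ has the law of $Z$ tilted by $e^{Z^\top\beta}$.

**Case (II): exponential times.** Given $X$, let $e^T$ be exponential with rate proportional to $e^{-Z^\top\beta-m(\chi)}$. Suppose that this rate attains its minimum $\lambda^*$ at a single point $X^*$ of the support. Let $e^C$ be exponential with rate $\lambda_C>\lambda^*$. Then $\nu$ is the point mass at $X^*$ and $\gamma=\lambda^*/(\lambda^*+\lambda_C)$. For the same bandwidths,

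$$s_n^{-1}(\hat\beta-\beta)\xrightarrow{d}-\zeta(X^*)\lim_{k\to\infty}k^\gamma\prod_{j\le k}(1-\delta_j/j).$$

This limit lies on a half-line and has an atom at zero.

## 5 Conclusion

When more than half of the far tail is censored, the two components of the three-step estimator have limits of different types under the conditions above. The non-Gaussian behavior comes entirely from responses above the fitted quantiles. This supports procedures that avoid weighting those responses, such as that of [24] for the linear model.

We have not treated $\gamma=1/2$, the limit law of $\hat\beta$ when $\phi(h)=O(s_n)$, or limits in the supremum norm. Bounded censoring times, as in the simulations of [15], are also outside (A4).

## 6 Proofs

Since $d\log S=\gamma(t)\,d\log(SG)$, we have $s_y=\exp\{-\int_1^y\gamma(t_v)\,dv/v\}$. Thus $s$ is regularly varying with index $-\gamma$. We use Potter's bounds and Karamata's theorem [5] freely. In particular, $s_{qy}/s_y\to0$ as $q,y\to\infty$, and

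$$1/G(t_y)=ys_y,\qquad P[1/G(T);T\le t_y]=\int_1^y\gamma(t_v)s_v^2\,dv\le c\,ys_y^2. \tag{6.1}$$

Ratios of weights are always taken over uncensored observations.

**Lemma 6.1** *Under* (A4), *the following hold with $O_p$ constants that do not depend on $y\ge2$ or on $\varphi$.*

(a) $\max_iw_i/w_i^0=O_p(1)$ *and* $\max_{Y_i\le t_y}|w_i/w_i^0-1|=O_p(\sqrt{y/n})$.

(b) $\sum_{Y_i\le t_y}|w_i-w_i^0|=O_p(s_y\sqrt{y/n})$ *and* $\sum_i|w_i-w_i^0|=O_p(s_n)$.

(c) *Let $\varphi$ be a nonrandom function with values in the unit ball of a separable Hilbert space. Then*

$$\|(\hat P-P)[\varphi;T\le t_y]\|=O_p(s_y\sqrt{y/n}),\qquad\|(\hat P-P)\varphi\|=O_p(s_n),$$

*and likewise for $\hat P^0$.*

*Proof* Let $R(t)=\#\{i:Y_i\ge t\}$. By [11, Sect. 2], the suprema of $\hat S/S$, $\hat G/G$ and $nSG/R$ over $t\le Y_{(n)}$ are $O_p(1)$. Let $\Omega_L$ be the event that all three are at most $L$ and that $Y_{(n)}\le t_{Ln}$. Its probability is close to one for large $L$. Since $\hat S(t-)\hat G(t-)=R(t)/n$, we have $w_i\le L^2w_i^0$ on $\Omega_L$.

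For $t\le Y_{(n)}$, the Duhamel identity reads

$$\frac{\hat G(t)}{G(t)}-1=-\int_{-\infty}^t\frac{\hat G(u-)}{G(u)}\frac{dM^C(u)}{R(u)},$$

where the censoring martingale satisfies $d\langle M^C\rangle=-R\,d\log G$. Multiply the integrand by the predictable indicator of $\{\hat G(u-)\le LG(u),\ LR(u)\ge nS(u)G(u)\}$. The resulting martingale $\mathcal M$ agrees with the left side on $\Omega_L$. Doob's inequality gives

$$\mathbb E\sup_{t\le t_v}\mathcal M(t)^2\le4L^3v/n .$$

On $\Omega_L$ we have $|w_i-w_i^0|\le L^2w_i^0|\mathcal M(Y_i-)|$, which proves (a).

For (b), use the blocks $(t_{v/2},t_v]$ with $v=2,4,\dots$ and $v\le2\min(y,Ln)$. The $\hat P^0$-mass of a block has second moment at most $s_{v/2}^2+s_{v/2}s_vv/n\le c_Ls_v^2$. By the Cauchy–Schwarz inequality, the mean of the first sum on $\Omega_L$ is at most

$$c_L\sum_vs_v\sqrt{v/n}\le c_L's_y\sqrt{y/n},$$

because $\gamma<1/2$. Taking $y=Ln$ bounds the second sum.

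For $\hat P^0$, the first bound in (c) follows from Chebyshev's inequality and (6.1). The second follows by taking $y=Ln$, since $P(T>t_{Ln})\le s_n$. Part (b) transfers both bounds to $\hat P$. □

**Lemma 6.2** *Assume* (A4). *Let $y=y_n\to\infty$ with $y=O(n)$. Let $\varphi_n$ be real and uniformly bounded, with $\Pr(\varphi_n\ne0\mid T=t)\le cy/n$ for all $t$. Then*

$$\mathbb E\exp\Big\{\frac{in}{ys_y}(\hat P^0-P)\varphi_n\Big\}=\exp\Big\{\gamma\int_0^y\frac ny\,\mathbb E\big[\mathfrak e(u^{\gamma-1}\varphi_n)\mid T=t_{y/u}\big]du+o(1)\Big\}.$$

*Proof* The normalized variable is a centered sum of $n$ copies of $\Xi=\Delta\varphi_n/\{ys_yG(Y)\}$. The variable $u=yS(Y)G(Y)$ is uniform on $(0,y)$, and $\Xi=\Delta\varphi_n\pi_n(u)$ with $\pi_n(u)=s_{y/u}/(us_y)\to u^{\gamma-1}$. Hence

$$n\mathbb E\,\mathfrak e(\Xi)=\int_0^y\gamma(t_{y/u})\frac ny\,\mathbb E\big[\mathfrak e(\pi_n(u)\varphi_n)\mid T=t_{y/u}\big]du .$$

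The function $\mathfrak e$ is Lipschitz, and $|\mathfrak e(v)|\le2\min(|v|,v^2)$. By Potter's bounds the integrand is dominated by $c\min(u^{\gamma-1-\epsilon},u^{2\gamma-2+\epsilon})$, which is integrable for small $\epsilon$. We may therefore replace $\gamma(t_{y/u})$ and $\pi_n(u)$ by their limits.

The left side of the claim equals $[e^{-i\mathbb E\Xi}\{1+i\mathbb E\Xi+\mathbb E\,\mathfrak e(\Xi)\}]^n$. Since $n(\mathbb E\Xi)^2=O(1/(ns_y^2))\to0$, the result follows. □

The next three lemmas assume (A1)–(A4), $h\to0$ and $\lambda_n:=\log n/(n\phi)\to0$. We first fix notation. By (A2), $k_x\le c/\phi$ and $\omega_h\le c$.

Put $\psi_\theta=U\{\tau-I(T\le U^\top\theta)\}$ and $\Psi_x(\theta)=P(k_x\psi_\theta)$. At $\theta=(m(x),\beta)$, this function is $O(h^\alpha)$ and its Jacobian tends to $-H(x)$, uniformly in $x$. The Jacobian is uniformly Lipschitz in $\theta$. For small $h$, the point $\theta_h(x)=(a_h(x),b_h(x))$ is therefore unique and equals $(m(x),\beta)+O(h^\alpha)$. On a ball $\Theta_x$ about it, of fixed radius at most $1/2$,

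$$
\begin{gathered}
(\theta-\theta')^\top\{\Psi_x(\theta)-\Psi_x(\theta')\}\le-c|\theta-\theta'|^2,\\
\Psi_x(\theta)=-H_h(x)\{\theta-\theta_h(x)\}+O(|\theta-\theta_h(x)|^2),
\end{gathered}\tag{6.2}
$$

where $H_h\to H$ uniformly. The same reasoning gives $\beta_h=\beta+O(h^\alpha)$ and $m_h=m+O(h^\alpha)$.

Define $B_h$ and $\Sigma_h$ like $B$ and $\Sigma$, with $f$ evaluated at $Z^\top(\beta_h-\beta)+a_h(\chi)-m(\chi)$ instead of $0$. Set

$$M_h=B_he_1^\top H_h^{-1},\qquad A_h=\Big\{\int M_h(x)k_x\,\mu(dx)\Big\}U,\qquad\zeta_h=\tau\Sigma_h^{-1}(Z-A_h).$$

These functions are uniformly bounded and, uniformly in $X$,

$$|\zeta_h-\zeta|\le c|A|\,|\omega_h-1|+o(1). \tag{6.3}$$

Each score used below is minus a subgradient of a convex criterion. If it points strictly inward on a sphere, all minimizers lie in the enclosed ball. We refer to this as *convexity*.

Fix $t_0$ larger than $1+z^\top b+a$ for all $z$ in the support of $Z$, $|b-\beta|\le1$ and $|a|\le\|m\|_\infty+1$. Let $\mathcal T$ be generated by the set $\{i:Y_i>t_0\}$ and the observations in it. Given $\mathcal T$, the other $n_0$ observations $O_i$, called the *bulk*, are i.i.d. With $p_0=\Pr(Y\le t_0)$, let $\check P$ have weights

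$$\check w_i=\frac{p_0\Delta_i}{n_0G(Y_i)}\quad(Y_i\le t_0),\qquad\check w_i=\frac{S(t_0)}{\hat S(t_0)}\,w_i\quad(Y_i>t_0).$$

The weights in the second group are $\mathcal T$-measurable, by the product form of $\hat S$. When treating $\hat P^0$, take $\check w_i=w_i^0$ in that group; the arguments below are otherwise unchanged. Lemma 6.1 gives

$$\varrho_n:=\max_i|w_i/\check w_i-1|=O_p(n^{-1/2}),$$

so its bounds hold for $\check P$ as well. For a small constant $c_0\le1$, define the $\mathcal T$-measurable objects

$$D(x)=\tau(\check P-P)[k_xU;T>t_0],\qquad\mathcal X=\{x:|D(x)|\le c_0\},\qquad J_n=\int\min(|D|,|D|^2)\,d\mu .$$

**Lemma 6.3** *Let $y=y_n\to\infty$ satisfy $\upsilon_n:=ys_y/(n\phi)\to0$. Then $J_n=O_p(s_y)$ and $(\hat P+\check P)(\chi\notin\mathcal X)=O_p(s_y)$.*

*Proof* Split $D=D_\le+D_>$ according to whether $T\le t_y$. As a function of $x$, $k_xU$ has $L^2(\mu)$-norm at most $c\phi^{-1/2}$ and $L^1(\mu)$-norm at most $c$. Lemma 6.1(c) gives $\int|D_\le|^2d\mu=O_p(s_y\upsilon_n)$. Lemma 6.1(a) and $\mathbb E\hat P^0(T>t_y)=s_y$ give $\int|D_>|\,d\mu=O_p(s_y)$. Since $\min(|D|,|D|^2)\le4|D_\le|^2+2|D_>|$, the first claim follows.

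For the second claim, put

$$W(x)=\big|(\hat P^0-P)[k_xU;t_0<T\le t_y]\big|+(\hat P^0+P)[k_x;T>t_y]$$

and $q=\upsilon_n^{-1/2}$. Below $t_{n/q}$ we have $\check w_i/w_i^0=1+o_p(1)$ uniformly. There are $O_p(q)$ observations above $t_{n/q}$, and every observation with $Y_i\le t_y$ satisfies $w_i^0k_x(\chi_i)\le c\upsilon_n$. Also $\hat P^0[k_x;t_0<T\le t_y]\le1+W(x)$. It follows that, uniformly in $x$,

$$|D(x)|\le O_p(1)W(x)+o_p(1).$$

It thus suffices to show that $\hat P^0\{W(\chi)>2\epsilon\}=O_p(s_y)$ for each fixed $\epsilon>0$.

Observations above $t_y$ contribute $O_p(s_y)$. Let $W^{(i)}$ be $W$ with the $i$-th term of $\hat P^0$ deleted. If $Y_i\le t_y$, then $|W-W^{(i)}|\le c\upsilon_n$. By independence,

$$\mathbb E\sum_iw_i^0I\{W^{(i)}(\chi_i)>\epsilon\}=\int\Pr\{W^{(1)}(x)>\epsilon\}\,\mu(dx)\le c_\epsilon(s_y\upsilon_n+s_y).$$

The last step applies Chebyshev's inequality and (6.1) to the vector in the first part of $W^{(1)}$, whose mean is $O(1/n)$, and Markov's inequality to the second part. □

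The next lemma controls the bulk. Its proof uses the deletion argument of [19]; see [23] for leave-one-out bias bounds in quantile regression.

**Lemma 6.4** *Let $\epsilon_n=\lambda_n+\sqrt{\log n/n}$. If $c_0$ is small enough, there is a random function $\check a$ with the following properties.*

(a) $\max_{\chi_i\in\mathcal X}|\tilde a(\chi_i)-\check a(\chi_i)|=O_p(\epsilon_n)$.

(b) *Both $\int(\check a-a_h)^2d\mu$ and $\int\{B_h(\check a-a_h)-M_hD\}\,d\mu$ are $O_p(J_n+\epsilon_n)$.*

(c) *For bounded $v$ and nonrandom $b_n\to\beta$, $u_n\to0$,*

$$(\check P-P)[v(Z);\,T\le Z^\top b_n+\check a(\chi)+u_n]=O_p(\epsilon_n).$$

*Proof* Work conditionally on $\mathcal T$, on the event $n_0\ge np_0/2$. On $\Theta_x$,

$$\check P(k_x\psi_\theta)=\Psi_x(\theta)+D(x)+\mathbb G_x(\theta),\qquad\mathbb G_x(\theta)=(\check P-P)[k_x\psi_\theta;T\le t_0]. \tag{6.4}$$

Here $\mathbb G_x$ is a centered average of i.i.d. terms whose size and second moment are at most $c/\phi$. Their increments have second moment at most $c|\theta-\theta'|/\phi$. Apply Bernstein's inequality on a grid of mesh $1/n$, bounding the oscillation of the indicator near a grid point $\theta$ by $I(|T-U^\top\theta|\le c/n)$. This gives an event $\mathcal E_x$, of probability at least $1-n^{-3}$, on which $\check P[k_x;T\le t_0]\le c$ and

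$$|\mathbb G_x(\theta)|\le c\sqrt{\lambda_n},\qquad|\mathbb G_x(\theta)-\mathbb G_x(\theta')|\le c\big(\sqrt{\lambda_n|\theta-\theta'|}+\lambda_n\big) \tag{6.5}$$

throughout $\Theta_x$. One bulk observation contributes $O(1/(n\phi))$. The probability bound therefore also holds conditionally on any one $O_i$, and so applies at $x=\chi_i$.

For a set $I$ of at most two bulk indices, let $\check\theta^I(x)$ be the least-norm first-step minimizer computed from $\check P$ with those observations deleted. Reset it to $\theta_h(x)$ if it lies outside $\Theta_x$ or if $x\notin\mathcal X$. Write $\check\theta=\check\theta^\emptyset$ and $\check a=e_1^\top\check\theta$.

Let $x\in\mathcal X$ and suppose that $\mathcal E_x$ holds. Then $\check Pk_x\le c$. The deleted scores differ from (6.4) by $O(1/(n\phi))$, and the score under $\hat P$ differs from it by $O(\varrho_n)$. For small $c_0$, $\lambda_n$ and $\varrho_n$, (6.2) and convexity place all the corresponding minimizers in $\Theta_x$.

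Almost surely a minimizer fits at most $p+1$ uncensored responses exactly, because $T$ has a conditional density. These responses belong to the bulk, so the score at the minimizer is $O(1/(n\phi))$. Now (6.2), (6.4) and (6.5) give, at $x$,

$$|\check\theta^I-\check\theta|\le c\lambda_n,\qquad|\tilde a-\check a|\le c(\lambda_n+\varrho_n),\qquad|\check\theta-\theta_h|\le c(|D|+\sqrt{\lambda_n}), \tag{6.6}$$

$$\check\theta-\theta_h=H_h^{-1}\{D+\mathbb G_x(\check\theta)\}+O(|D|^2+\lambda_n). \tag{6.7}$$

A union bound over the sample curves proves (a).

For a function $\vartheta$ on $S_{\mathcal F}$, let $\ell(O;\vartheta)$ be a coordinate of either of the bounded quantities

$$\frac{p_0\Delta}{G(Y)}\int_{\mathcal X}M_h(x)k_x\psi_{\vartheta(x)}\,\mu(dx),\qquad\frac{p_0\Delta}{G(Y)}\,v(Z)I\{Y\le Z^\top b_n+e_1^\top\vartheta(\chi)+u_n\}.$$

Let $\bar\ell(\vartheta)$ be its mean over a fresh bulk observation, and put $\ell_i^I=\ell(O_i;\check\theta^I)-\bar\ell(\check\theta^I)$.

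By (6.6), outside the exceptional events, deleting $O_i$ changes an indicator only if the response lies within $c\lambda_n$ of the deleted fit. That fit is independent of $O_i$, and $f$ is bounded. Hence $\mathbb E|\ell_i^\emptyset-\ell_i^{\{i\}}|\le c\lambda_n$.

Deleting a further $O_j$ changes the fit only where $d(x,\chi_j)<h$. Therefore

$$\mathbb E\big|\ell_i^{\{i\}}-\ell_i^{\{i,j\}}\big|^2\le c\,\mathbb E\int\big|\check\theta^{\{i\}}-\check\theta^{\{i,j\}}\big|\,d\mu\le c\phi\lambda_n=\frac{c\log n}{n}.$$

When $i\in I$, the variable $\ell_i^I$ is centered given the other observations. Thus, for $i\neq j$,

$$\big|\mathbb E\,\ell_i^{\{i\}}\ell_j^{\{j\}}\big|=\big|\mathbb E(\ell_i^{\{i\}}-\ell_i^{\{i,j\}})(\ell_j^{\{j\}}-\ell_j^{\{i,j\}})\big|\le\frac{c\log n}{n}.$$

It follows that $n_0^{-1}\sum_i\ell_i^\emptyset=O_p(\epsilon_n)$. The second choice of $\ell$ gives (c). The first gives $\int_{\mathcal X}M_h(x)\mathbb G_x(\check\theta(x))\,\mu(dx)=O_p(\epsilon_n)$.

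For (b), integrate (6.6) and (6.7) over $\mathcal X$, and use $\int_{\mathcal X}|D|^2d\mu+\int_{\mathcal X^c}|D|\,d\mu\le cJ_n$. The points at which $\mathcal E_x$ fails have expected $\mu$-measure at most $n^{-3}$. The integrands are $O(1/\phi)$ on $\mathcal X$, so these points are negligible. □

**Lemma 6.5** *Let $y_n$ be as in Lemma 6.3. Let $\iota_n\to0$ satisfy $s_n=O(\iota_n)$ and $\lambda_n+s_{y_n}=o(\iota_n)$. Then*

$$\hat\beta-\beta_h=(\hat P-P)\zeta_h+o_p(\iota_n).$$

*The same holds for $\hat\beta^0$ with $\hat P^0$.*

*Proof* Since $\gamma<1/2$, we have $J_n+\epsilon_n=o_p(\iota_n)$. We claim that for fixed $L$, uniformly over $|b-\beta_h|\le L\iota_n$,

$$\hat P[Z;T\le Z^\top b+\tilde a(\chi)]=P[Z;T\le Z^\top b+\check a(\chi)]+o_p(\iota_n). \tag{6.8}$$

Replacing $\hat P$ by $\check P$ costs $O_p(n^{-1/2})$. Sample curves outside $\mathcal X$ are negligible by Lemma 6.3. For the remaining curves, take a finite grid of values $b_n$ with mesh $\epsilon\iota_n$. By Lemma 6.4(a), each indicator lies between two indicators of Lemma 6.4(c) with $u_n=\pm c\epsilon\iota_n$. Apply that result to the positive and negative parts of each coordinate of $Z$. The error in (6.8) is then at most $c\epsilon\iota_n+o_p(\iota_n)$, and $\epsilon$ is arbitrary.

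By Taylor expansion, the definition of $\beta_h$ and Lemma 6.4(b), the right side of (6.8) equals

$$\tau PZ+\Sigma_h(b-\beta_h)+\int M_hD\,d\mu+o_p(\iota_n).$$

Fubini's theorem and Lemma 6.1(c) give $\int M_hD\,d\mu=\tau(\hat P-P)A_h+O_p(n^{-1/2})$. The second-step score is therefore

$$\Sigma_h\{(\hat P-P)\zeta_h-(b-\beta_h)\}+o_p(\iota_n),$$

uniformly over the same ball. Since $(\hat P-P)\zeta_h=O_p(s_n)$, convexity completes the proof. □

We prove Theorems 3.3 and 3.4 first. The martingale normalization below is the one used for the elephant random walk in [3]. The superdiffusive limit of that walk has an analogous tail exponent [12].

**Proof of Theorem 3.3** Let $g_k=k!/\Gamma(k+1-\gamma)\sim k^\gamma$. The conditional mean of $V_k$ given the past is $(1-\gamma/k)V_{k-1}$, so $g_kV_k$ is a martingale. The recursion takes convex combinations, so $|V_k|\le b:=2\|\xi\|_\infty$. The martingale increments are thus bounded by $ck^{\gamma-1}$, which is square summable. This proves convergence and the formula for the mean. The second moment follows by iterating

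$$\mathbb EV_k^{\otimes2}=\frac{|k-z_\gamma|^2}{k^2}\,\mathbb EV_{k-1}^{\otimes2}+\frac{\gamma}{k^2}\operatorname{Var}(\xi)$$

and using $k^{\gamma}|\Gamma(k+1-z_\gamma)|/k!\to1$.

For (3.1), linearity allows us to take $\xi$ scalar. Let $k$ be the largest integer with $bg_k\le u/2$, so that $k\asymp u^{1/\gamma}$. Azuma's inequality gives

$$\Pr(|\mathcal L|>u)\le\Pr(|\mathcal L-g_kV_k|>u/2)\le2\exp(-cu^2k^{1-2\gamma}),$$

which is the upper bound.

Since $V_1=\delta_1\xi_1-\bar\xi$ is not almost surely zero, $\Pr(|V_1|\ge\epsilon)>0$ for some $\epsilon>0$. Let $k$ now be the smallest integer with $\epsilon g_k\ge2u$. With probability at least $c(1-\gamma)^k$, we have $|V_1|\ge\epsilon$ and $\delta_2=\dots=\delta_k=0$, and hence $|g_kV_k|\ge2u$. The conditional variance of $\mathcal L-g_kV_k$ is $O(k^{2\gamma-1})$. Chebyshev's inequality gives the lower bound.

An infinitely divisible law is normal, is degenerate, or has two-sided tail at least $\exp(-cu\log u)$ for large $u$ [20, Theorem 26.1]. As $1/\gamma>2$, (3.1) excludes all three cases. □

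**Proof of Theorem 3.4** The assertion for $\hat P^0$ follows from Lemma 6.2, applied to $v^\top\varphi_n$ with $y=n$, and dominated convergence.

For $\hat P$, fix $q\ge1$. Let $t=t_{n/q}$ and let $N$ be the number of observations above $t$. List them in decreasing order, with censoring indicators $\delta_{nk}$ and values $\xi_{nk}$ of $\varphi_n(Y,X)$. The weight of the $k$-th one and the unassigned mass are, respectively,

$$\hat S(t)\,\frac{\delta_{nk}}k\prod_{j=k+1}^N\Big(1-\frac{\delta_{nj}}j\Big),\qquad1-\hat P1=\hat S(t)\prod_{j=1}^N\Big(1-\frac{\delta_{nj}}j\Big).$$

Let $V_{nk}$ follow the recursion (2.2) with inputs $(\delta_{nk},\xi_{nk})$ and the same $\bar\xi$. We obtain the exact identity

$$(\hat P-P)\varphi_n=\hat S(t)V_{nN}+(\hat P-P)[\varphi_n-\bar\xi;T\le t]-P[\varphi_n-\bar\xi;T>t].$$

The last term is $o(s_n)$ by hypothesis. By Lemma 6.1(c), both the middle term and $\hat S(t)-s_{n/q}$ are $O_p(s_{n/q}q^{-1/2})$, with constants free of $q$. Also $V_{nN}$ is bounded and $s_{n/q}/s_n\to q^\gamma$. Since $\gamma<1/2$, for every $\epsilon>0$,

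$$\lim_{q\to\infty}\limsup_{n\to\infty}\Pr\big\{|s_n^{-1}(\hat P-P)\varphi_n-q^\gamma V_{nN}|>\epsilon\big\}=0. \tag{6.9}$$

Given all the $Y_i$, the pairs $(\Delta_i,X_i)$ are independent. Moreover $\Delta_i$ is Bernoulli$(\gamma(Y_i))$, and $X_i$ has law $\nu_{Y_i}$ when $\Delta_i=1$. The count $N$ is binomial$(n,q/n)$. Hence $V_{nN}\xrightarrow{d}V_{N_q}$, where $N_q$ is Poisson$(q)$ and independent of the sequence (2.2).

As $q\to\infty$, $N_q/q\to1$ in probability, so $q^\gamma V_{N_q}\to\mathcal L(\xi)$ in probability. Together with (6.9), this proves the result [4, Theorem 3.2]. □

**Proof of Theorem 3.1** Take $\iota_n=s_n$ and $y_n=n(\phi/s_n)^{1/2}$. Then $\upsilon_n\le(s_n/\phi)^{1/2}\to0$ and $s_{y_n}=o(s_n)$. Also $\lambda_n=o\{\log n/(ns_n)\}=o(s_n)$. Thus Lemma 6.5 applies.

The function $\zeta$ is bounded and continuous. By (A5) and (6.3), the functions $\varphi_n=\zeta_h$ satisfy the hypothesis of Theorem 3.4, which gives both limits. □

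**Proof of Theorem 3.2** Take $\iota_n=s_{n\phi}$ and $y_n=n\phi\,\iota_n^{-1/2}$. Then $\upsilon_n\le\iota_n^{1/2}\to0$, and each of $s_n$, $s_{y_n}$ and $\sqrt{\lambda_n}$ is $o(\iota_n)$. Lemmas 6.5 and 6.1(c) give $\hat\beta-\beta_h=o_p(\iota_n)$.

By (A6), we may take $t_0$ so large that $r_t\le c$ near $x$ for all $t>t_0$. Given all the $(Y_i,\Delta_i)$, the conditional mean of $|(\check P-\hat P^0)[k_x;T>t_0]|$ is then at most $c\sum_i|\check w_i-w_i^0|=O_p(s_n)$. Hence

$$e_1^\top D(x)=\tau(\hat P^0-P)[k_x;T>t_0]+o_p(\iota_n).$$

By (A2) and Jensen's inequality, $\kappa_\eta(x)\asymp\phi$, so $\sigma_n\asymp\iota_n$. Apply Lemma 6.2 with $y=n\kappa_\eta(x)$ and $\varphi_n=vK_xI(T>t_0)$. By (A6) and dominated convergence, the exponent there equals

$$\frac{\gamma r(x)}{\kappa_\eta(x)}\,\mathbb E\int_0^\infty\mathfrak e(vK_xu^{\gamma-1})\,du+o(1)=\gamma r(x)\int_0^\infty\mathfrak e(vu^{\gamma-1})\,du+o(1),$$

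where we substituted $u\mapsto K_x^\eta u$. Thus $e_1^\top D(x)/\sigma_n\xrightarrow{d}\tau r(x)^{1-\gamma}\mathcal S(1)$.

Finally, use (6.4), (6.5) and $e_1^\top\Psi_x(m_h(x),\beta_h)=0$. Uniformly over $|a-m_h(x)|\le L\iota_n$, the third-step score is

$$e_1^\top D(x)-H_{11}(x)\{a-m_h(x)\}+o_p(\iota_n).$$

Convexity gives $\hat m(x)-m_h(x)=e_1^\top D(x)/H_{11}(x)+o_p(\iota_n)$. The argument for $\hat m^0$ is identical. □
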